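# A Module-Dependent Regret Analysis of Learning Hierarchical Structure from Scratch

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Hierarchical Reinforcement Learning (HRL) usually assume that the hierarchy is given. We show that it can be learned instead, with almost the same long-run regret. An agent faces $M$ finite-horizon tasks for $K$ episodes each. Every task is assembled from $m$ modules, and every module has $C$ variants. The agent knows neither the modules nor the variants, the sequence of tasks is arbitrary, and $K$ may be far too small to solve any task alone.

For every fixed $\epsilon>0$, we prove that regret $\tilde O(M\,\mathrm{poly}(H)\,(mC)^{1/2+\epsilon}\sqrt K)$ is achievable, up to an additive term of order $\sqrt M$ with a polynomial coefficient. The numbers of states and actions enter the leading term only through logarithms. An agent that is given the structure and any pre-trained options still pays $\Omega(M\sqrt{mCK})$ in the worst case. A similar result holds for tasks in an unknown low-dimensional subspace. In contrast, when tasks share only an optimal option, exponentially many of them may be needed to exploit it. The results are statistical: the algorithms are not computationally efficient.

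## 1 Introduction

Hierarchical Reinforcement Learning (Sutton et al., 1999; Dietterich, 2000) builds the solution of a large problem from reusable parts. Its theory explains what is gained once suitable parts are available. With pre-trained options, regret depends on the size of the high-level problem (Fruit and Lazaric, 2017; Drappo et al., 2023). With a known decomposition into repeated sub-problems, it depends on the number of distinct sub-problems (Wen et al., 2020).

These results leave out the cost of finding the parts. Drappo et al. (2023) ask when learning hierarchically *from scratch* is preferable to flat learning, and how the structure of the MDP should enter the bound. Their analysis and its sequel (Drappo et al., 2024) learn the policies of the options. They take initiation sets and termination conditions as given, and assume that locally optimal behaviour is globally optimal. Methods that discover structure across tasks typically require well-separated tasks, diverse tasks, or enough time to solve the early tasks one by one (Brunskill and Li, 2013, 2014; Chua et al., 2023).

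We study the question over a sequence of tasks, which is where pre-trained options would come from, and make none of these assumptions.

**Contributions** (1) For arbitrary sequences of tasks built from unknown modules, we prove a regret bound whose leading term nearly matches, in $m$, $C$ and $K$, the lower bound for an agent that knows the modules. (2) For tasks in an unknown $d$-dimensional subspace, we obtain the optimal order $d\sqrt K$ per task. (3) We show that no such result holds if the tasks share an optimal option but not their dynamics.

**Outline** Section 2 gives the background and Section 3 the main idea. Section 4 defines the task sequences and Section 5 the algorithm. The results are stated in Section 6 and their proofs are sketched in Section 7. Section 8 discusses earlier work. Complete proofs are in the appendices.

## 2 Preliminaries

**Finite-Horizon MDPs** There are $S$ states, $A$ actions, a horizon $H$ and a fixed initial state. A *slot* is a triple $x=(s,a,h)$, so there are $X=SAH$ slots. Playing a slot produces an *outcome* $y$ from a known set of size $Y$. The outcome specifies the next state and a reward in $[0,1]$.

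An *edge* is a pair $e=(x,y)$. A *task* is a kernel $\theta$, where $\theta(e)$ is the probability of outcome $y$ at slot $x$. A policy $\pi$ maps states and stages to actions. We write $P^\pi_\theta$ for the law of its trajectory, $V^\pi_\theta$ for its value, and $V^*_\theta=\max_\pi V^\pi_\theta$.

**Options** An option consists of an initiation set, a policy and a termination condition (Sutton et al., 1999). An agent that uses options ultimately plays primitive actions, so lower bounds for general agents apply to it.

**Regret** Tasks $\theta_1,\dots,\theta_M$ are fixed in advance and presented in order, for $K$ episodes each. The agent is told when a new task starts. Its regret is

$$\mathit{Regret}(M,K)=K\sum_{j=1}^M V^*_{\theta_j}-\mathbb E[\text{total reward}].$$

The comparison is with the unrestricted optimum of each task, so no bias term arises from a choice of options.

### 2.1 Notation

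Let $\Gamma=SAHYK$. The notation $\tilde O$ hides polynomial factors in the logarithms of all parameters, and in the integer $n$ of Section 5. Total variation distance is $\mathrm{TV}$, and $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$.

## 3 Motivation and Intuition

Suppose that each episode moves to one of very many states at random, where the agent chooses among many actions. In each state one unknown action is special. It is better than the others in half of the tasks and worse in the rest. An agent that knows the special actions has only one bit to learn per task. An agent that does not know them cannot find them within a short task, and averaging over tasks cancels the signal.

The signal survives in products. If a slot is sampled twice in the same task, the product of the two prediction errors estimates the squared error of the prediction. Over many tasks, the agent can therefore learn *where it is uncertain*, without solving any single task.

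Two difficulties remain.

First, the agent must travel to a slot to sample it. Repeated visits over-represent the tasks in which that slot is easy to reach. We handle this by counting only visits along paths whose probabilities are already well predicted.

Second, repeated samples control an average error at each slot, while planning needs control at all slots simultaneously. The shared structure supplies this step: only $mC$ variants can be responsible for errors, however many slots there are.

## 4 Modular Task Sequences

**Definition 4.1.** A task sequence is *$(m,C)$-modular* if the slots can be partitioned into $m$ sets, called *modules*, such that the tasks have at most $C$ distinct restrictions to each module. These restrictions are the *variants* of the module.

For example, a building has $m$ rooms, and each room has $C$ possible layouts, with their own dynamics and rewards. Rooms may be arbitrarily large and have any number of exits. There are up to $C^m$ different tasks, so no task need ever repeat. The choices of variants may be related in any way across modules and over time.

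**Definition 4.2.** A task sequence has *rank $d$* if its tasks, as vectors in $\mathbb R^{XY}$, span a space of dimension at most $d$.

We call these Case M and Case R. Besides $S,A,H,Y,K,M$, the agent knows only $(m,C)$ in the first case and $d$ in the second.

Both cases reduce to a finite problem. A *family* is a partition of the slots into modules, together with a product $F=\prod_iF_i$ of finite sets of variants.

**Lemma 4.3.** *Let $N=(cdYMKH)^4$, where $c$ is a large integer constant and $d=1$ in Case M. There is a known finite collection $\mathfrak F$ of families, with all kernel entries at least $1/N$, with the following property. Every sequence allowed by the case can be replaced by a sequence contained in one $F\in\mathfrak F$, changing the regret of every algorithm by $O(1)$. Moreover, with $D=1+\ln|\mathfrak F|$ and $\ell=\max_F\ln|F|$:*

- *in Case M, there are $m$ modules, $|F_i|\le C$, $\ell\le m\ln C$ and $D=\tilde O(XYC)$;*
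- *in Case R, there is one module, $\dim\operatorname{span}F\le d+1$, $\ell=O(d\log N)$ and $D=\tilde O(XYd)$.*

The proof is in Appendix C.

## 5 Algorithms

We first give an algorithm for an arbitrary prior over $(F,\theta_1,\dots,\theta_M)$, with $F\in\mathfrak F$ and all $\theta_j\in F$. It is posterior sampling (Osband et al., 2013), occasionally interrupted by a probe that repeats one policy to learn about $F$.

> **Algorithm 1: Posterior Sampling with Repeated Probes**
>
> **Input:** a prior, an even integer $n\ge2$, a rate $\gamma\le1/2$.
>
> In each task $j$, repeat the following *round* $\lfloor K/n\rfloor$ times.
>
> 1. Compute the posterior $q$ of $(F,\theta_j)$.
> 2. With probability $\gamma$, *probe*: choose the policy $\pi$ that maximizes, under $q$, the mutual information between $F$ and $n$ trajectories of $\pi$ in $\theta_j$.
> 3. Otherwise, *sample*: draw a task $\tilde\theta$ from $q$ and choose an optimal policy $\pi$ for it.
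> 4. Play $\pi$ for $n$ episodes.
>
> Play any remaining episodes arbitrarily.

### 5.1 Removing the Prior

There are finitely many deterministic algorithms and finitely many choices of $(F,\theta_1,\dots,\theta_M)$. We bound the regret of Algorithm 1 uniformly over priors. By the minimax theorem, one randomized algorithm then satisfies the same bound for every such choice. It is the solution of a finite, very large linear program. Lemma 4.3 extends its guarantee to all sequences.

## 6 Main Results

**Theorem 6.1.** *For every even $n\ge2$, there is an algorithm such that, on every $(m,C)$-modular sequence,*

$$\mathit{Regret}(M,K)\le\tilde O\Big(M\,H^3(HmC)^{1/n}\sqrt{mCK}+\Gamma^{2n+2}\sqrt M\Big).$$

*For $n=2$, the first term can be replaced by $M\,H^{7/2}m\sqrt{CK}$.*

The first term is the cost of adapting to each task. The second is the cost of learning the structure, and it is the only term that depends polynomially on the size of the MDP. For fixed $n$, the first term dominates after polynomially many tasks, although there may be exponentially many distinct tasks. Taking $n\approx\log(HmC)$ removes the factor $(HmC)^{1/n}$ and makes the second coefficient quasi-polynomial.

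**Theorem 6.2.** *There is an algorithm such that, on every sequence of rank $d$,*

$$\mathit{Regret}(M,K)\le O\Big(M\,H^{7/2}d\sqrt K\,\log(2dYMKH)\Big)+\tilde O\Big(MH^5d^2+\Gamma^6\sqrt M\Big).$$

### 6.1 Comparison with Pre-Trained and Flat Agents

**Proposition 6.3.** *The following worst-case lower bounds hold already for $H=1$ and $Y=2$, whatever fixed options the agent is given.*

- *If $m(C-1)\ge2$ and $K\ge mC$, an agent that knows the modules and their variants has regret $\Omega(M\sqrt{mCK})$.*
- *If $d\ge2$ and $K\ge2d^2$, an agent that knows the subspace has regret $\Omega(Md\sqrt K)$.*

In the long run and in the worst case, knowing the modules therefore saves at most a factor $\mathrm{poly}(H)(mC)^{1/n}$, up to logarithms.

A flat agent that treats the tasks separately pays $\Omega(\min\{HK,\sqrt{H^3SAK}\})$ per task in the worst case, under the usual size conditions (Domingues et al., 2021). Learning the structure is thus preferable, given enough tasks, when both $SA$ and $K$ exceed $\mathrm{poly}(H)(mC)^{1+2/n}$ by logarithmic factors. This includes the regime $K\ll SA$, where the flat agent has linear regret in each task.

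**Remark** We do not claim that the powers of $H$ or $\Gamma$ are optimal. Some term polynomial in $SA$ is necessary, since $M$ identical tasks form one unknown MDP played for $MK$ episodes.

### 6.2 A Shared Option Is Not Enough

One might hope to assume only that a small set of options solves all the tasks. This fails even for one option that lasts the whole episode.

**Theorem 6.4.** *Let $H\ge2$, $S=A\ge4K$ and $M\le4^{H-2}$. For every algorithm there is a sequence of deterministic tasks, all with the same optimal policy and with optimal value $1$, on which $\mathit{Regret}(M,K)\ge MK/2$.*

An agent given this option has zero regret. Thus the existence of good options does not imply that they can be learned from polynomially many short tasks.

## 7 Proofs Sketch

### 7.1 Sketch Proof of Theorems 6.1 and 6.2

Each candidate family has its own confidence set for the current task. We give each edge a centre and a width by taking quantiles over the posterior of the family. Along the agent's trajectories, these widths shrink about as fast as if the family were known (Lemma A.3).

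Quantiles only describe most families at each edge. The true family could be an exception on exactly the edges that its optimal policy uses.

The probes rule this out. They can gather at most $D$ nats about $F$. In most rounds, nearly all families therefore predict nearly the same law for $n$ repetitions of any given policy. This transfers an $n$-th moment bound, edge by edge, from a family that is accurate there to every typical family. Modularity or low rank turns the moment bounds into a simultaneous bound on all edges of a stage. That bound gives the reachability needed at the next stage (Lemma A.4).

The true and sampled tasks then lie in a common box around the centres, and a simulation argument bounds the regret by the widths (Lemma A.5).

### 7.2 Sketch Proof of Theorem 6.4

Each task contains a fresh random table. The shared option adds up $H-1$ secret entries, and their sum is the rewarding action. Nothing about the secret is revealed unless all those entries are read within one task.

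## 8 Related Works

Fruit and Lazaric (2017) and Drappo et al. (2023) bound regret with given options. Drappo et al. (2024) learn both levels at rate $\sqrt K$, under an alignment assumption and with concentrability coefficients. The closest structural model is that of Wen et al. (2020), who analyse posterior sampling with a known decomposition into repeated sub-MDPs. These works concern a single task. Chua et al. (2023) recover a hierarchy across tasks under diversity conditions.

Brunskill and Li (2013, 2014) transfer models and options from tasks that are first solved separately. Mutti and Tamar (2024) study regret once a finite set of separated tasks is known. Latent MDPs (Kwon et al., 2021, 2024) allow short interactions without separation. Their benchmark is the Bayes-optimal policy, which we do not seek to match, and their bounds are exponential in the number of distinct tasks.

For linear bandits with a shared subspace, sequential transfer has been analysed under task diversity (Qin et al., 2022). Duong et al. (2024) remove diversity for ellipsoidal action sets, with a cost in every task that is polynomial in the ambient dimension. To our knowledge, no earlier result for MDPs gives $\sqrt K$ regret per task, free of polynomial factors in $S$ and $A$, for arbitrary sequences with unknown structure of either kind.

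Several of our tools are borrowed. The information budget follows Russo and Van Roy (2016), and the passage from priors to worst-case regret follows Bubeck et al. (2015). Lemma A.2 adapts the eluder argument of Russo and Van Roy (2013). Repeated observations are used to expose latent variation by Kwon et al. (2022) and Johnson et al. (2024). The main new step is the stage-by-stage transfer between families in Lemma A.4.

## 9 Conclusions

When tasks reuse pieces of their dynamics, an agent that starts from scratch can nearly match the worst-case regret of an agent that is given the structure. This needs no separation, diversity or reachability assumption, and no task has to be solvable alone. When tasks reuse only optimal behaviour, the same conclusion is false.

Our agent exploits the structure through a model and does not output explicit options. It remains open to find a computationally efficient method, to determine the right dependence on $H$, and to remove the factor $(mC)^{1/n}$ at polynomial cost.

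## Appendix A. Detailed Proof of Theorems 6.1 and 6.2

### A.1 Notation and Setting

By Section 5.1, it suffices to analyse Algorithm 1 under an arbitrary prior. In Case M let $\bar d=mC$. In Case R let $\bar d=d+1$ and $n=2$. In both cases $\sum_i\dim\operatorname{span}F_i\le\bar d$. Set

$$\zeta=\frac1{XK},\qquad \varepsilon=\frac1{HYK},\qquad \tau=(\zeta\varepsilon)^n,\qquad \eta=\frac{\tau}{K^2},\qquad z_0=41(H\bar d)^{1/n}.$$

Number the rounds of all tasks $t=1,\dots,T$, so that $nT\le MK$. In a given round, $q$ is the posterior, $q_F$ is the posterior of the current task given $F$, and $J_t$ is the maximal mutual information in step 2.

Given the history, we use three independent draws from $q$:

- the truth $(F,\theta)$;
- the sample $\tilde\theta$, with optimal policy $\pi$;
- an auxiliary copy $(F',\theta')$.

Let $e_1,\dots,e_H$ be a trajectory of $\pi$ in $\theta$. These objects are defined in every round. With probability at least $1/2$, independently of them, the round is a sampling round and this trajectory is its first episode. Put

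$$\chi_t=\mathbb E\,\mathrm{Hel}^2(P^\pi_\theta,P^\pi_{\theta'}),\qquad v(e)=\Big(\sqrt{\theta'(e)/\theta(e)}-1\Big)^2.$$

**Lemma A.1.** *We have $\sum_t\mathbb EJ_t\le D/\gamma$ and $\sum_t\chi_t\le8(D+M\ell)$. In every round, $\mathbb E\,v(e_h)\le4\chi_t$ for each $h$.*

*Proof.* By the chain rule, the total information gained about $F$ is at most $D$. This gives the first claim.

The total information gained about $(F,\theta_1,\dots,\theta_M)$ is at most $D+M\ell$. Let $\bar P^\pi$ be the posterior mean of $P^\pi_\theta$. In expectation, a sampling round gains at least

$$\mathbb E\,\mathrm{KL}(P^\pi_\theta\|\bar P^\pi)\ge\mathbb E\,\mathrm{Hel}^2(P^\pi_\theta,\bar P^\pi)\ge\chi_t/4,$$

where the last step is the triangle inequality. This gives the second claim.

For the third, let $P(u)$ and $P'(u)$ be the probabilities, under $\theta$ and $\theta'$, of a prefix $u$ with $h-1$ edges. The conditional mean of $v(e_h)$ is the squared Euclidean norm, over prefixes $u$ and next edges $e$, of

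$$\sqrt{P(u)\theta(e)}-\sqrt{P(u)\theta'(e)}.$$

Add and subtract $\sqrt{P'(u)\theta'(e)}$. By data processing, each of the two resulting vectors has norm at most $\mathrm{Hel}(P^\pi_\theta,P^\pi_{\theta'})$. ∎

### A.2 Confidence Sets

Let $b=\max_F\ln(2\sum_i|F_i|/\eta)$. Then $b=\tilde O(1)$ in Case M, $b=\tilde O(d)$ in Case R, and $\ell\le b\bar d$ in both.

For any family $F$, let $L_i(\varphi)$ be the product of $\varphi(e)$ over the edges of module $i$ observed so far in the current task, with multiplicity. At the start of each round define

$$\mathcal K_F=\prod_i\Big\{\varphi\in F_i:\ L_i(\varphi)\ge\exp(-b)\max_{F_i}L_i\Big\},\qquad \Delta_F(e)=1-\frac{\min_{\varphi\in\mathcal K_F}\varphi(e)}{\max_{\varphi\in\mathcal K_F}\varphi(e)}.$$

Let $\sigma_t=\mathbb E\max_h\Delta_{F'}(e_h)^2$.

**Lemma A.2.** *In every round, $\Pr(\theta\notin\mathcal K_F)\le\eta$. Moreover, $\sum_t\sigma_t=\tilde O(Mb\bar d+D)$.*

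*Proof.* Fix one task of the sequence and condition on $(F,\theta)$. For $\varphi\in F_i$, the ratios

$$L_i(\varphi)/L_i(\theta)\qquad\text{and}\qquad L_i\big(\tfrac{\varphi+\theta}2\big)/L_i(\theta)$$

are nonnegative martingales that start at $1$. By Ville's inequality, with probability at least $1-\eta$, all of them stay below $\exp(b)$. We work on this event, on which $\theta\in\mathcal K_F$ throughout the task.

*Retained variants fit the past.* Let $\varphi$ be a retained variant of module $i$, and put $f=\varphi/\theta-1$. Divide the second ratio by the square root of the first and take logarithms. This gives

$$\sum_{e\text{ observed in module }i}\frac12\ln\Big(1+\frac{f(e)^2}{4(1+f(e))}\Big)\le\frac{3b}2 .$$

The fraction inside the logarithm is at least $\min\{1,f(e)^2\}/8$. Since $\ln(1+r)\ge8r/9$ on $[0,1/8]$,

$$\sum_{e\text{ observed in module }i}\min\{1,f(e)^2\}\le27b.\tag{1}$$

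*Counting uncertain edges.* Fix $\alpha\in(0,1)$. Consider the rounds whose first episode contains an edge of module $i$ with $\Delta_F>\alpha$. Choose one such edge in each, giving $e^1,e^2,\dots$. Since $\theta\in\mathcal K_F$, the $k$-th of these rounds has a retained variant whose function $f_k$ satisfies $|f_k(e^k)|>\alpha/2$. All the $f_k$ are bounded by $N$. They lie in the space $\mathcal V=\{g/\theta:g\in\operatorname{span}F_i\}$, whose dimension we call $d_i$.

Place the indices, in order, into buckets. Index $k$ goes into the first bucket, possibly empty, whose current members $k'$ satisfy $\sum_{k'}f_k(e^{k'})^2\le\alpha^2/16$. Each rejected bucket contributes at least $\alpha^2/16$ to (1). Hence at most $1+432b/\alpha^2$ buckets are used.

To each bucket attach the positive definite form on $\mathcal V$

$$Q(f)=\kappa\sum_ef(e)^2+\sum_{k'\text{ in the bucket}}f(e^{k'})^2,\qquad\kappa=\frac{\alpha^2}{16N^2XY}.$$

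Just before $k$ is inserted, $Q(f_k)\le\alpha^2/8<f_k(e^k)^2/2$. The insertion multiplies $\det Q$ by $1+\sup_ff(e^k)^2/Q(f)\ge3$. Overall, the determinant grows by a factor of at most $(1+K/\kappa)^{d_i}$. Each bucket therefore has at most $d_i\log_3(1+K/\kappa)$ members.

Summing over modules, for $\alpha\ge1/(2K)$ there are $\tilde O(b\bar d/\alpha^2)$ rounds whose first episode contains an edge with $\Delta_F>\alpha$. Now sum over dyadic $\alpha$. The failure event adds at most $K\eta\le1$ per task, and probing costs at most a factor of two. Thus

$$\sum_t\mathbb E\max_h\Delta_F(e_h)^2=\tilde O(Mb\bar d).$$

*Passing to the copy.* For any function $g$ with values in $[0,1]$,

$$\mathbb E_Pg\le2\mathbb E_{P'}g+2\,\mathrm{Hel}^2(P,P').$$

Apply this with $g=\max_h\Delta_{F'}(e_h)^2$, $P=P^\pi_\theta$ and $P'=P^\pi_{\theta'}$. Given the history and $\pi$, the pairs $(F',\theta')$ and $(F,\theta)$ have the same law. So $\sigma_t\le2\mathbb E\max_h\Delta_F(e_h)^2+2\chi_t$, and Lemma A.1 finishes the proof. ∎

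### A.3 Centres and Widths

Fix a round. A family $G$ is *tame at* $(e,p)$ if $\varphi(e)\le(1+3/H)p$ for all $\varphi\in\mathcal K_G$. Define

$$\omega_G(e,p)=\Big(\mathbb E_{\varphi\sim q_G}\big[\,|\varphi(e)/p-1|^n\,\mathbf 1\{\varphi\in\mathcal K_G\}\big]\Big)^{1/n}.$$

A pair $(p,w)$ is *admissible* for $e$ if

$$q\{G\text{ is tame at }(e,p)\}\ge1-\frac1{8H}\qquad\text{and}\qquad q\{\omega_G(e,p)\le w\}\ge\frac12.\tag{2}$$

We let $p$ range over $1$ and the finitely many values of $\varphi(e)$ that are possible under $q$. The pair $(1,1)$ is always admissible. Let $(p_e,w_e)$ be an admissible pair with the least $w$. It depends only on the history.

Call an edge *bad* if the first condition in (2) fails at $p=\theta(e)$. Set

$$\beta_t=\mathbb E\sum_h\mathbf 1\{e_h\text{ is bad}\},\qquad\Omega_t=\mathbb E\sum_hw_{e_h}^2\mathbf 1\{e_h\text{ is not bad}\}.$$

**Lemma A.3.** *We have*

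$$\sum_t\beta_t=\tilde O\big(H^4(Mb\bar d+D)\big),\qquad \sum_t\Omega_t=\tilde O\big(H(Mb\bar d+D)\big).$$

*If $n=2$, then also $\sum_t\Omega_t=O(H(M\ell+D))$.*

*Proof.* Fix the history, $\theta$ and $e$. Let $\mathcal T$ be the event that $F'$ is tame at $(e,\theta(e))$. It holds whenever

$$\theta'\in\mathcal K_{F'},\qquad\Delta_{F'}(e)\le\frac1{2H},\qquad\theta'(e)\le\Big(1+\frac1H\Big)\theta(e),$$

because every $\varphi\in\mathcal K_{F'}$ then has $\varphi(e)\le(1+1/H)^2\theta(e)$. If the third condition fails, then $v(e)\ge1/(6H^2)$. At a bad edge, $\mathcal T$ fails with probability above $1/(8H)$. Markov's inequality gives

$$\beta_t\le8H\sum_h\big(\eta+4H^2\sigma_t+6H^2\,\mathbb E\,v(e_h)\big)=O\big(H^4(\eta+\sigma_t+\chi_t)\big).$$

Suppose now that $e$ is not bad, and write $\omega=\omega_{F'}(e,\theta(e))$. Then $\Pr(\mathcal T)\ge7/8$. By Markov's inequality, the centre $\theta(e)$ is admissible with squared width $4\mathbb E[\omega^2\mathbf 1_{\mathcal T}]$. Hence

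$$w_e^2\le4\mathbb E[\omega^2\mathbf 1_{\mathcal T}].$$

On $\mathcal T$, every $\varphi\in\mathcal K_{F'}$ has $\varphi(e)\le4\theta(e)$. In particular $\omega\le3$, and $|\theta'(e)/\theta(e)-1|\le3\sqrt{v(e)}$ whenever $\theta'\in\mathcal K_{F'}$.

For $n=2$, it follows that $w_e^2\le36\,\mathbb E\,v(e)$. Therefore $\Omega_t\le144H\chi_t$.

For any $n$, on $\mathcal T\cap\{\theta'\in\mathcal K_{F'}\}$ we have

$$\omega\le\max_{\varphi\in\mathcal K_{F'}}|\varphi(e)/\theta(e)-1|\le4\Delta_{F'}(e)+3\sqrt{v(e)}.$$

Therefore $\Omega_t=O(H(\eta+\sigma_t+\chi_t))$. Sum over $t$, using Lemmas A.1 and A.2 and $T\eta\le M$. ∎

### A.4 A Box Valid for Almost All Families

Fix a round and a number $z>0$. Let $\delta_e=z(w_ep_e+\varepsilon)$.

We define weights $\underline\theta(e)\ge0$ stage by stage. For a path $u$ from the initial state, write $\underline\theta(u)$ and $\varphi(u)$ for the products over its edges. For a policy $\mu$ and a slot $x$, let $\rho^\mu(x)$ be the sum of $\underline\theta(u)$ over the paths that follow $\mu$ and after which $\mu$ plays $x$. This involves only earlier stages.

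Call $x$ *reachable* if $\max_\mu\rho^\mu(x)\ge\zeta$, and let $\mu_x$ attain the maximum. For $e=(x,y)$ set

$$\underline\theta(e)=\begin{cases}p_e-\delta_e&\text{if $x$ is reachable and }\delta_e\le p_e/(2H),\\0&\text{otherwise.}\end{cases}$$

Let $\mathcal B_z$ be the set of tasks $\varphi$ with $|\varphi(e)-p_e|\le\delta_e$ on all edges of reachable slots. Let $\mathcal B_z^{<h}$ impose these constraints only at stages before $h$. A task in $\mathcal B_z^{<h}$ satisfies $\varphi\ge\underline\theta$ at those stages. All these objects depend only on the history and on $z$.

**Lemma A.4.** *Let $a_t=XJ_t/(2\tau^2)+q(\theta\notin\mathcal K_F)/\tau$. If $a_t\le1/8$, then*

$$q(\theta\notin\mathcal B_z)\le a_t+(z_0/z)^n.$$

*Proof.* For reachable $x$, let $P_G^x$ be the law of $n$ trajectories of $\mu_x$ in one task drawn from $q_G$. Let $P^x$ be its average over $G\sim q$.

Call $G$ *typical* if $q_G(\mathcal K_G)\ge1-\tau$ and $\mathrm{TV}(P_G^x,P^x)\le\tau$ for all reachable $x$. Pinsker's inequality gives $\mathbb E_G\mathrm{TV}(P_G^x,P^x)^2\le J_t/2$. By Markov's inequality and a union bound, the atypical families have mass at most $a_t$.

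Fix an edge $e=(x,y)$ whose slot is reachable and at stage $h$.

*Step 1: a witness family.* Weight the paths that make up $\rho^{\mu_x}(x)$ by $\underline\theta(u)$. Call a path *$G$-tame* if $G$ is tame at $(e',p_{e'})$ for each of its edges $e'$. By (2), the expected fraction of weight on paths that are not $G$-tame is at most $1/8$. So, with probability at least $3/4$ over $G$, the $G$-tame paths carry at least half of the weight.

Since $\frac14+\frac12+\frac18<1$, some family $G_e$ has this property, satisfies $\omega_{G_e}(e,p_e)\le w_e$, and is typical. Let $U$ be the set of $G_e$-tame paths of positive weight, and put

$$\lambda=\sum_{u\in U}\underline\theta(u)\ge\frac\zeta2,\qquad R(\varphi)=\sum_{u\in U}\varphi(u).$$

Every edge $e'$ on these paths has $\underline\theta(e')\ge(1-\frac1{2H})p_{e'}$. Also $(1+\frac3H)^H(1-\frac1{2H})^{-H}\le2\exp(3)<41$. Therefore

$$R(\varphi)\le41\lambda\quad\text{on }\mathcal K_{G_e},\qquad R(\varphi)\ge\lambda\quad\text{on }\mathcal B_z^{<h}.\tag{3}$$

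*Step 2: transferring a moment.* On a trajectory of $\mu_x$, consider the statistic

$$g=\mathbf 1\{\text{the first }h-1\text{ edges form a path in }U\}\,\big(\mathbf 1\{\text{the }h\text{-th edge is }e\}-p_e\big)\in[-1,1].$$

Its mean in task $\varphi$ is $\bar g(\varphi)=R(\varphi)(\varphi(e)-p_e)$. Its product over $n$ trajectories in the same task has mean $\bar g(\varphi)^n$.

For any typical $G$ we have $\mathrm{TV}(P^x_G,P^x_{G_e})\le2\tau$. The first part of (3) then gives

$$\mathbb E_{q_G}\bar g^n\le\mathbb E_{q_{G_e}}\bar g^n+4\tau\le(41\lambda w_ep_e)^n+5\tau.$$

Since $n$ is even, $\bar g^n\ge0$, so we may restrict the left side to $\mathcal B_z^{<h}$. The second part of (3) and $\tau=(\zeta\varepsilon)^n$ give

$$\big\|(\varphi(e)-p_e)\mathbf 1\{\varphi\in\mathcal B_z^{<h}\}\big\|_{L^n(q_G)}\le41w_ep_e+\frac{2(5\tau)^{1/n}}\zeta\le\frac{41}z\,\delta_e.\tag{4}$$

The witness depends on $e$, but (4) holds for every typical $G$ and every such edge.

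*Step 3: all edges of a stage.* Fix a typical $G$. Let $\nu$ be the restriction of $q_G$ to $\mathcal B_z^{<h}$, without normalization. We claim that the tasks violating a constraint at stage $h$ have $\nu$-mass at most $\bar d(41/z)^n$.

In Case M, $\varphi(e)$ depends only on the variant that $\varphi$ uses in the module of $G$ containing $e$. By (4), a variant of $\nu$-mass at least $(41/z)^n$ violates no constraint at stage $h$. There are at most $mC$ other variants, which proves the claim.

In Case R, the functions $\varphi\mapsto\varphi(e)$ on $G$ span a space of dimension at most $\bar d$. It contains the constants, because the rows of a kernel sum to one. Let $\psi_1,\psi_2,\dots$ be an orthonormal basis of its image in $L^2(\nu)$, and let $\Lambda=\sum_k\psi_k^2$. Then $\int\Lambda\,d\nu\le\bar d$. By Cauchy–Schwarz and (4), for $\nu$-almost every $\varphi$,

$$|\varphi(e)-p_e|\le\sqrt{\Lambda(\varphi)}\;\frac{41}z\,\delta_e$$

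on all the edges in question. A violation thus requires $\Lambda>(z/41)^2$, and Markov's inequality proves the claim.

Finally, sum over the stage of the first violation and add the mass of the atypical families. The result follows because $H\bar d(41/z)^n=(z_0/z)^n$. ∎

### A.5 Simulation Lemma

Given the history, $\theta$ and $\pi$, let $B$ be the expected number of bad edges on the trajectory. Let $W$ be the expected sum of $w_e$ over its other edges. Then $\mathbb EB=\beta_t$ and $\mathbb EW^2\le H\Omega_t$.

**Lemma A.5.** *If $\theta,\tilde\theta\in\mathcal B_z$, then*

$$\mathrm{TV}(P^\pi_\theta,P^\pi_{\tilde\theta})\le\frac1K+B+6Hz\Big(W+\frac1K\Big).$$

*Proof.* Both laws give probability at least $\underline\theta(u)$ to each complete path $u$ that follows $\pi$. Telescoping over stages,

$$\mathrm{TV}\le1-\sum_u\underline\theta(u)=\sum_x\rho^\pi(x)\sum_y\big(\theta(x,y)-\underline\theta(x,y)\big).$$

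Here $\rho^\pi(x)$ is at most the probability that $\pi$ plays $x$ in $\theta$. Unreachable slots contribute at most $X\zeta=1/K$, and bad edges contribute at most $B$.

For an edge of a reachable slot, we claim that

$$\theta(e)-\underline\theta(e)\le6Hz\,(w_e\theta(e)+\varepsilon).\tag{5}$$

If $zw_e>1/2$, the right side exceeds $\theta(e)$. Otherwise,

$$p_e\le\theta(e)+\delta_e\le\theta(e)+p_e/2+z\varepsilon.$$

Thus $w_ep_e\le2w_e\theta(e)+\varepsilon$, and so $\delta_e\le2z(w_e\theta(e)+\varepsilon)$. The left side of (5) is at most $2\delta_e$ if $\delta_e\le p_e/(2H)$. If not, it is at most $p_e+\delta_e\le3H\delta_e$. This proves (5).

Summing (5) over the edges that are not bad, and using $HY\varepsilon=1/K$, proves the lemma. ∎

### A.6 Actual Proof

Let $I=\lceil\log_4K\rceil$ and $z_i=2^iz_0$ for $0\le i\le I$. Call round $t$ *regular* if $a_t\le1/(32K)$. This depends only on the history. By Markov's inequality and Lemmas A.1 and A.2, the expected number of irregular rounds is at most

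$$32K\Big(\frac{XD}{2\gamma\tau^2}+\frac{T\eta}\tau\Big)\le\frac{16KXD}{\gamma\tau^2}+32M.$$

In a regular round, Lemma A.4 gives $q(\theta\notin\mathcal B_{z_i})\le2\cdot4^{-i}$, and the same bound holds for $\tilde\theta$. Let $Z$ be the least $z_i$ whose box contains both tasks, with $Z=\infty$ if there is none. Given the history,

$$\Pr(Z=\infty)\le\frac4K,\qquad\mathbb E\big[Z^2\mathbf 1\{Z<\infty\}\big]\le z_0^2(1+16I).$$

Since $\theta$ and $\tilde\theta$ have the same conditional law,

$$\mathbb E[V^*_\theta-V^\pi_\theta]=\mathbb E[V^\pi_{\tilde\theta}-V^\pi_\theta]\le H\,\mathbb E\,\mathrm{TV}(P^\pi_\theta,P^\pi_{\tilde\theta}).$$

Apply Lemma A.5 with $z=Z$, followed by Cauchy–Schwarz. On the event that round $t$ is a regular sampling round, each of its episodes contributes expected regret at most

$$\frac{5H}K+H\beta_t+6H^2z_0\sqrt{1+16I}\,\Big(\sqrt{H\Omega_t}+\frac1K\Big).$$

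Charge $H$ to each episode that is a probe, is left over, or belongs to an irregular round. Take $\gamma=\sqrt{XD/M}/\tau$. If this exceeds $1/2$, the last term below already dominates the trivial bound $MKH$. Summing over rounds gives

$$\mathit{Regret}=O\bigg(H^{5/2}z_0\sqrt{n(1+I)MK\sum_t\Omega_t}+nH\sum_t\beta_t+nMH^2z_0\sqrt{1+I}+\frac{nKH\sqrt{MXD}}\tau\bigg).\tag{6}$$

We may assume $K\ge H^4mC$ in Case M and $K\ge d$ in Case R, since otherwise $MKH$ is within the claimed bounds. Then $D=\tilde O(\Gamma)$. Also $1/\tau\le\Gamma^{2n}$. Insert Lemma A.3 into (6). All terms containing $D$ are $\tilde O(\Gamma^{2n+2}\sqrt M)$.

*Case M.* Here $b\bar d=\tilde O(mC)$, so the remaining terms are

$$\tilde O\big(MH^3z_0\sqrt{mCK}+MH^5mC\big).$$

The second is absorbed by the first because $K\ge H^4mC$. For $n=2$, use instead the last bound of Lemma A.3, with $\ell\le m\ln C$. The first term becomes $\tilde O(MH^{7/2}m\sqrt{CK})$. This proves Theorem 6.1.

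*Case R.* Here $z_0=O(\sqrt{Hd})$, $\ell=O(d\log N)$ and $b\bar d=\tilde O(d^2)$. By the last bound of Lemma A.3, the remaining terms are

$$O\big(MH^{7/2}d\sqrt K\log N\big)+\tilde O(MH^5d^2).$$

This proves Theorem 6.2. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Proposition 6.3

We use two known minimax bounds for Bernoulli bandits played for $K$ rounds. In each, $\Delta$ is suitably chosen.

1. Suppose there are $A\ge2$ arms, one unknown arm has mean $\frac12+\Delta$, and the others have mean $\frac12$. For $K\ge A$, the regret is $\Omega(\sqrt{AK})$ (Auer et al., 2002).
2. Suppose the arms are $a\in\{\pm1\}^{d-1}$, with means $\frac13+\langle\alpha,a\rangle$ for an unknown $\alpha\in\{\pm\Delta\}^{d-1}$. For $K\ge2d^2$, the regret is $\Omega(d\sqrt K)$ (Zhou et al., 2021).

In the first class, take $A=m(C-1)$ and form $m$ modules of $C-1$ arms. Each module has at most $C$ variants. The second class has rank $d$.

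Both classes are finite, so each has a prior under which the bound holds for every algorithm. Draw the $M$ tasks independently from that prior. Earlier tasks then carry no information about the current one, and the bounds add. ∎

### B.2 Proof of Theorem 6.4

Identify states and actions with $\mathbb Z_A$, and start from state $0$. Draw a secret $(a_1^*,\dots,a^*_{H-1})$ uniformly, once for all tasks. For each task, draw independent uniform shifts $c(h,a)\in\mathbb Z_A$.

At stage $h<H$, action $a$ adds $c(h,a)$ to the state and gives no reward. At stage $H$, the reward is $1$ if the action equals $g=\sum_hc(h,a_h^*)$, and $0$ otherwise. The policy that plays the secret and then names the current state earns $1$ in every task.

Since we average over this distribution, we may assume that the algorithm is deterministic. Consider a null model in which $g$ is uniform and independent of everything else, separately in each task. Say that a transcript *covers* the secret if, within some single task, every pair $(h,a_h^*)$ is played at least once.

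For a transcript that does not cover the secret, the shifts that it reads and the values of $g$ are independent and uniform in both models. It therefore has the same probability in both.

In the null model, the transcript is independent of the secret. At most $K$ actions are tried at each stage of a task. The probability of covering is thus at most $M(K/A)^{H-1}\le1/4$. Any given task yields some reward with probability at most $K/A\le1/4$.

Hence, for each task, with probability at least $1/2$ the secret is never covered and that task yields no reward. This event has the same probability in the true model, where it costs regret $K$. The average regret is at least $MK/2$, so some sequence attains this value. ∎

## Appendix C. Proof of Lemma 4.3

Any probability vector on $Y$ outcomes is within $\ell_1$ distance $O(Y/N)$ of one whose entries are positive multiples of $1/N$. Call the latter a *grid* vector.

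In Case M, round every row of every variant to a grid vector. This preserves the modular structure. Let $\mathfrak F$ contain all families with $m$ modules and at most $C$ grid variants per module. Then $|\mathfrak F|\le m^XN^{XYC}$.

In Case R, choose among the tasks a basis $\varphi_1,\dots,\varphi_{d'}$ of their span with maximal volume. By Cramer's rule, each task equals $\sum_k\alpha_k\varphi_k$ with $|\alpha_k|\le1$. Since rows sum to one, $\sum_k\alpha_k=1$.

Round the rows of the basis to grid vectors. Round each $\alpha_k$ up or down to a multiple of $1/N$, preserving the sum. Each entry of the task changes by $O(dY/N)$, and the rows still sum to one. Now mix the result with the uniform kernel, giving the latter weight $N^{-1/2}$. For large $c$, every entry is then at least $1/N$.

For each rounded basis, let $F$ contain all kernels of this form whose entries are at least $1/N$. Then $\dim\operatorname{span}F\le d+1$ and $|F|\le(2N+1)^d$. There are at most $dN^{XYd}$ such families.

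In both cases, every row moves by $O(N^{-1/2})$ in $\ell_1$. Couple the original and rounded interactions step by step. The expected total reward of any algorithm changes by $O((MKH)^2N^{-1/2})=O(1)$. The benchmark changes by $O(MKH^2N^{-1/2})=O(1)$. ∎
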